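# Evaluating Agents That Stop Their Own Experiments: Identification and Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that tests its own changes also decides when each test ends, and it may know more about a change than the recorded data show. We determine how well its decisions can be evaluated without ground truth. We consider $M$ successive experiments of bounded duration. Each is observed in continuous time, with a constant bounded effect and continuous martingale noise of bounded variance rate. The stopping rule is unknown and may depend on the true effect.

We show that the joint law of the effect and the record is nevertheless identified for experiments of positive duration. Accuracy is governed by the least degree $k$ of a polynomial that agrees with the correctness criterion on the set of possible effects. If $1\le k<\infty$ and the probability of stopping by time $t$ is $O(t)$, the minimax error for the proportion of correct decisions has exact order $M^{-1/(2^k+1)}$. If decisions are weighted by duration and $2\le k<\infty$, the order is $M^{-1/2^k}$, with no condition on early stopping. If no such polynomial exists, neither target admits a polynomial rate.

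For scalar effects with a continuous positive density $g$ on $[-1,1]$, under the same $O(t)$ condition, we give a confidence interval for the proportion of positive effects with expected length at most $(2\pi g(0)+o(1))/\log_2\log M$. At confidence levels above one half, this constant is optimal with probability bounded away from zero.

## 1 Introduction

AI agents now carry out the whole cycle of experimentation. They write a change, launch a test, watch the results, and decide when to move on. Whether a change helped is a statement about a population mean, so there is no answer key.

Cho, Lindon and Kallus (2026) formalized the resulting evaluation problem. They measure an agent by a weighted count of its correct decisions and bound that count using sequences of $e$-values. Their bounds hold under very weak conditions, but in general they bracket the agent's quality without converging to it. They leave open what can be gained from stronger assumptions on the evidence or on the agent.

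The natural route to convergence is empirical Bayes, which recovers the distribution of effects by pooling many inconclusive experiments. This is compatible with optional stopping when the decision to stop depends only on recorded data (Deng et al., 2016; Adusumilli et al., 2026). An agent need not behave that way. It wrote the change, it may have profiled it privately, and it may abandon it for reasons that never reach the log. Its stopping time can depend on both the effect and the noise.

In this work, we leave that dependence unrestricted and strengthen the model for the measurements: the effect of a change stays constant while it is tested. Dependent censoring usually destroys identification (Tsiatis, 1975). Here it does not, but it changes the rate of estimation sharply. With fixed-duration Gaussian experiments and finitely many possible effect sizes, the proportion of improvements can be estimated at rate $M^{-1/2}$. When the agent controls stopping, and stops by time $t$ with probability $O(t)$, two, three and four possible effect sizes give the exact rates $M^{-1/3}$, $M^{-1/5}$ and $M^{-1/9}$.

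Within the continuous-time model of Section 2, we make four contributions.

1. **Identification.** For experiments of positive duration, the law of the record determines its joint law with the effect, without a model for the stopping rule.

2. **Estimation.** We construct upper and lower bound estimators that are valid for every agent in the model, including for weights chosen after the experiments end.

3. **Exact rates.** For any number of metrics, the polynomial degree of the correctness criterion determines the minimax exponent for average quality, provided very early stops are rare. For degree at least two, it also determines the exponent for duration-weighted quality, without that proviso.

4. **Inference.** We give finite-sample confidence intervals that attain these rates. For the proportion of positive effects under a continuous positive density, we find the optimal leading constant.

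Section 2 describes the model. Sections 3 and 4 treat estimation and inference, and Section 5 works through concrete correctness criteria. Related work and proofs are in the appendix.

## 2 Setup and Estimand

An agent makes a fixed number $M$ of decisions. Decision $i$ has an unobserved effect $\mu_i$ on $d$ metrics, lying in a known Borel set $\mathcal U\subseteq[-1,1]^d$. A Borel function $f:\mathcal U\to[0,1]$ assigns it the correctness $\theta_i=f(\mu_i)$. The leading case is $d=1$ and $f(u)=\mathbf 1\{u>0\}$. Following Cho et al. (2026), the target is

$$\theta_*=\frac1M\sum_{i=1}^M c_i\theta_i,$$

where the weights $c_i\in[0,1]$ may depend on all the observed data.

**Example 1 (An agent that recognizes its mistakes).** Effects are $+1$ and $-1$ with equal probability, and the noise is Brownian. The agent tests good changes for one unit of time and drops bad ones at a small time $t_1$. An evaluator fits the usual two-point mixture likelihood. As $t_1\to0$, the short records contribute a uniformly vanishing amount to the expected log likelihood. Its maximizer therefore tends to a correct proportion of $1$, although the truth is $1/2$.

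### 2.1 Data Generating Process

Fix a maximum duration $T>0$. Let $\mathcal G_{i,t}$ contain everything determined by time $t$ of experiment $i$, including the agent's private information. Experiments take place in order, so $\mathcal G_{i,T}\subseteq\mathcal G_{i+1,0}$.

**Assumption 1 (Constant Effects).** The effect $\mu_i$ is $\mathcal G_{i,0}$-measurable, and the cumulative measurements are

$$X_i(t)=\mu_it+W_i(t),\qquad 0\le t\le T.$$

Each coordinate of $W_i$ is a continuous $(\mathcal G_{i,t})_t$-martingale that starts at zero and has quadratic variation rate at most one. The experiment ends at a $(\mathcal G_{i,t})_t$-stopping time $\tau_i\le T$.

The evaluator sees only the records $O_i=(\tau_i,X_i(\cdot\wedge\tau_i))$. The agent may choose $\mu_i$ in response to earlier experiments and use its exact value when deciding to stop. Brownian noise gives the usual continuous-time model of a test with many weak observations. We write $\mathcal Q$ for the class of agents satisfying Assumption 1.

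An experiment that ends immediately reveals nothing. Targets that count all decisions equally therefore need a further condition.

**Assumption 2 (Few Immediate Stops).** For a constant $\Lambda>0$, we have $P(\tau_i\le t)\le\Lambda t$ for every $i$ and every $t\in[0,T)$.

We write $\mathcal Q_\Lambda$ for the agents satisfying both assumptions. Assumption 2 is used for precision and is never needed for validity.

### 2.2 Estimation and Inference on Agent Quality

We call $\theta_*$ the *average quality* when $c_i=1$, and the *duration-weighted quality* when $c_i=\tau_i/T$. The second measures the testing time spent on correct changes.

**Definition 1 (Validity and Minimax Error).** Bound estimators are uniformly valid over a class of agents if $E\hat\theta^L\le E\theta_*\le E\hat\theta^U$ throughout the class. An interval is uniformly valid at level $1-\alpha$ if it contains $\theta_*$ with probability at least $1-\alpha$ throughout the class. The minimax error is $\inf_{\hat\theta}\sup_QE_Q|\hat\theta-\theta_*|$.

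**Definition 2 (Degree of a Criterion).** The degree of $f$ is the least total degree of a polynomial that equals $f$ on $\mathcal U$. It is infinite if there is no such polynomial.

Our lower bounds are built around one simple agent. Put $\lambda=\Lambda/4$ and $b=T+\sqrt{2d/\Lambda}$. The *reference agent* $Q_G$ draws effects independently from a distribution $G$ and has standard Brownian noise. It stops when $\|X\|_\infty$ reaches $b$, when an independent exponential clock of rate $\lambda$ rings, or at time $T$, whichever comes first. It makes no use of private information.

## 3 Estimation Bounds on Agent Quality

Consider one experiment and drop the index $i$. For a bounded predictable integrand $H_t(u)$, the process

$$\int_0^tH_s(u)\cdot(dX_s-u\,ds)$$

is a martingale at $u=\mu$. Adding it to a polynomial in $u$ leaves the expected value at $\mu$ unchanged, however the agent stops. If the addition turns the polynomial into a constant, that constant is an unbiased estimate.

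The agent may stop before this conversion is complete. We therefore need to finish quickly while keeping every nonconstant coefficient bounded.

Fix an integer $k\ge1$ and a window length $0<h<\min(1,T)$. Define speeds

$$r_j=\tfrac17(7k/h)^{2^{k-j}},\qquad 1\le j\le k,$$

so that $r_k=k/h$ and $r_{j-1}=7r_j^2$.

Let $m(u)=u_{q_1}\cdots u_{q_{k'}}$ be a monomial of degree $1\le k'\le k$. Write $m_j(u)=u_{q_1}\cdots u_{q_j}$ and $m_0=1$. We maintain a polynomial $Y_t(u)=\sum_{j=0}^{k'}y_j(t)m_j(u)$, initially equal to $m$, and run $\mathsf{Clear}(k')$.

> **Routine $\mathsf{Clear}(j)$.** Let $s=\operatorname{sign}(y_j)$. Until $y_j=0$, evolve
> $$dy_j=-s\,r_j\,dt,\qquad dy_{j-1}=s\,r_j\,dX^{(q_j)},$$
> keeping the other coefficients fixed. If $j\ge2$, pause whenever $|y_{j-1}|$ reaches $1$, run $\mathsf{Clear}(j-1)$, and resume. If $j\ge2$, also run $\mathsf{Clear}(j-1)$ once after $y_j$ reaches zero.

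Removing a coefficient at speed $r$ adds noise of variance rate at most $r^2$ to the next one. This is why the speed is squared at each level.

To accommodate weights, choose a continuous $[0,1]$-valued process $w_t$, computed from the path up to time $t$, as a running proxy for $c$. Put $\Delta_0=w_0$ and $\Delta_l=w_{lh}-w_{(l-1)h}$. Sums over $l$ range over the windows with $lh<\tau$, and we set $\bar w=\sum_l\Delta_l$.

Write a polynomial of degree at most $k$ as $p=p_0+\sum_mp_m\,m$, summing over nonconstant monomials, and let $\|p\|=\sum_m|p_m|$. For each $m$ and $l$, run the routine on $[lh,\tau\wedge(l+1)h]$. Let $y^{m,l}$ be the final value of $y_0$, and let $J^{m,l}$ indicate that the routine has not finished. Define

$$S(p)=\sum_l\Delta_l\Big(p_0+\sum_mp_my^{m,l}\Big),\qquad R(p)=k\sum_l|\Delta_l|\sum_m|p_m|J^{m,l}.$$

Given polynomials of degree at most $k$ with $p^-\le f\le p^+$ on $\mathcal U$, set

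$$\psi^U=S(p^+)+R(p^+)+(c-\bar w)_+,\qquad \psi^L=S(p^-)-R(p^-)-(\bar w-c)_+.$$

Our estimators $\hat\theta^U$ and $\hat\theta^L$ are the averages of these scores over the $M$ experiments.

**Theorem 1 (Uniformly Valid Estimators).** *For any weights $c_i\in[0,1]$, the estimators $\hat\theta^L$ and $\hat\theta^U$ are uniformly valid over $\mathcal Q$.*

### 3.1 Identification

As $h\to0$, the expected penalty $ER(p)$ vanishes. This gives identification with no restriction on how the agent uses its knowledge.

**Theorem 2 (Identification under Informed Stopping).** *Under Assumption 1, the law of $O_i$ determines the joint law of $(\mu_i,O_i)$ on $\{\tau_i>0\}$. In particular, $E\theta_*$ is identified for every $f$ if each $\tau_i$ is almost surely positive and each $c_i$ is a function of $O_i$.*

For example, the theorem covers the expected number of correct changes among those that pass a significance test.

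### 3.2 Exact Rates

Our main result shows that the repeated squaring in the routine cannot be avoided.

**Theorem 3 (The Degree Determines the Rate).** *Fix $d$, $T$, $\Lambda$, $\mathcal U$ and $f$, and let $k$ be the degree of $f$. The following hold as $M\to\infty$.*

*(a) If $1\le k<\infty$, the minimax error for average quality over $\mathcal Q_\Lambda$ is*

$$\Theta\big(M^{-1/(2^k+1)}\big).$$

*(b) If $2\le k<\infty$, the minimax error for duration-weighted quality over $\mathcal Q$ is*

$$\Theta\big(M^{-1/2^k}\big).$$

*There is a distribution $G$ such that, for every fixed $t_0<T$, the lower bound persists among agents whose effects are i.i.d. from $G$ and whose experiments all last at least $t_0$.*

*(c) If $k=\infty$, both minimax errors exceed $M^{-\epsilon}$ for every $\epsilon>0$ and all sufficiently large $M$.*

*The rates in (a) and (b) are attained by $\hat\theta^L$ and $\hat\theta^U$. The lower bounds use only i.i.d. experiments with standard Brownian noise.*

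By part (b), neither a known prior nor a mandatory minimum duration removes the difficulty for duration-weighted quality.

The lower bounds come from an agent that imitates $Q_G$. It adjusts its abandonment rate, effect by effect, so that the surviving experiments have nearly the same posterior moments as under $Q_G$. Heuristically, a discrepancy of size $a$ in one moment acts as noise on the moment below it, which selective abandonment can hold to size $a^2$. A discrepancy $a$ in the $k$-th moment thus changes the visible drift by only $a^{2^{k-1}}$. The adjustments cancel on average over effects, so the observed abandonment rate remains exactly $\lambda$.

### 3.3 Comparisons with Fixed Designs and $e$-Value Bounds

If every experiment lasts until $T$ and the noise is standard Brownian, Hermite polynomials give an unbiased, finite-variance estimate of any polynomial in $\mu_i$. Every criterion of finite degree is then estimable at rate $M^{-1/2}$. The slower rates in Theorem 3 are due to the agent's control over stopping.

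Constant effects are what make Theorem 2 possible. Standard one-sided $e$-values remain valid when the drift varies over time but keeps its sign, and that weaker model does not identify quality.

To see this, take the reference agent with equally likely effects $\pm1$. Its path has density $\frac12L_t^++\frac12L_t^-$ relative to driftless Brownian motion, where $L_t^\pm=e^{\pm X_t-t/2}$. Until the experiment ends, $\frac12L_t^+\ge2\epsilon$ for some constant $\epsilon>0$. Rewrite the density as

$$\big(\tfrac12L_t^+-\epsilon\big)+\big(\tfrac12L_t^-+\epsilon\big).$$

By Girsanov's theorem, this is again a mixture of a process with positive drift and one with negative drift. The records have the same law, but the correct proportion is now $\frac12-\epsilon$.

## 4 Confidence Sets for Agent Quality

Let $\kappa=\max(\|p^-\|,\|p^+\|)$, and let $\Sigma$ be a deterministic upper bound on $\sum_l\Delta_l^2$. Define

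$$V=\kappa^2r_1^2h\Sigma,\qquad z_\alpha=\sqrt{\frac{2V\log(2/\alpha)}M},\qquad \mathcal C_\alpha=[\hat\theta^L-z_\alpha,\ \hat\theta^U+z_\alpha].$$

**Theorem 4 (Uniform Confidence Sets).** *For every $M$, every $\alpha\in(0,1)$ and any weights $c_i\in[0,1]$, the interval $\mathcal C_\alpha$ is uniformly valid over $\mathcal Q$.*

*Fix $\alpha<1/2$. In the settings of Theorem 3(a) and (b), $\mathcal C_\alpha$ can be tuned so that its worst-case expected length has the order stated there. No interval that is uniformly valid over the corresponding class achieves a smaller order.*

### 4.1 The Proportion of Improvements with Arbitrary Effect Sizes

Now let $\mathcal U=[-1,1]$, $f(u)=\mathbf 1\{u>0\}$ and $c_i=1$. This criterion has infinite degree. Theorem 3 suggests that $M$ experiments reveal about $\log_2\log M$ moments of the effect distribution. The next result confirms this to first order.

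**Theorem 5 (Sharp Length).** *Fix $\alpha<1/2$ and a continuous, positive probability density $g$ on $[-1,1]$, with distribution $G$. Put*

$$\ell_M=\frac{2\pi g(0)}{\log_2\log M}.$$

*(a) For a tuning that depends only on $M$, the interval $\mathcal C_\alpha$ has expected length at most $(1+o(1))\ell_M$, uniformly over agents in $\mathcal Q_\Lambda$ whose effects each have marginal law $G$.*

*(b) Consider any level $1-\alpha$ intervals that are uniformly valid over $\mathcal Q_\Lambda$. For each $\epsilon>0$, their length under $Q_G$ is at least $(1-\epsilon)\ell_M$ with probability at least $1-2\alpha-o(1)$.*

The leading constant does not involve $T$, $\Lambda$ or $\alpha$. The lower bound applies to an agent that uses no private information, because the evaluator cannot verify that fact from the records.

## 5 Case Study: Goal and Guard Metrics

We apply Theorem 3(a) to criteria of the kind proposed for coding agents by Cho et al. (2026). The calculations are analytic.

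**One goal metric.** Suppose there are $K$ possible effects, at least one positive and one nonpositive, and correctness means a positive effect. An interpolating polynomial is nonconstant and takes equal values at $K-2$ adjacent pairs of effects. By Rolle's theorem its degree is at least $K-1$, and Lagrange interpolation attains this.

**Guard metrics.** Suppose each of $d$ metrics moves by $\pm1$, and a change is correct when all of them improve. Then $f(u)=\prod_q(1+u_q)/2$. This has degree $d$, since it is not orthogonal to $\prod_qu_q$ on the cube.

**An auxiliary metric.** Suppose the goal effect is $-1$, $0$ or $1$, and a second metric responds whenever the change does anything at all. Then $\mathcal U=\{(-1,1),(0,0),(1,1)\}$ and $f(u)=(u_1+u_2)/2$.

| Possible effects | Degree | Minimax error |
|---|---|---|
| Harmful or helpful | $1$ | $M^{-1/3}$ |
| Harmful, neutral or helpful | $2$ | $M^{-1/5}$ |
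| The same, with the auxiliary metric | $1$ | $M^{-1/3}$ |
| $K$ effect sizes on one metric | $K-1$ | $M^{-1/(2^{K-1}+1)}$ |
| $d$ two-valued metrics, all required | $d$ | $M^{-1/(2^d+1)}$ |

Each additional requirement roughly halves the exponent. Recording a metric that plays no part in the definition of correctness can improve it.

## 6 Conclusions

When effects are constant and experiments are observed continuously, an agent's private knowledge does not prevent identification of its quality. It does slow estimation, by an amount determined by the polynomial degree of the correctness criterion. For criteria of high degree, the lower bounds give a strong reason to take control of stopping away from the agent in the experiments used to evaluate it.

Our model is narrower than that of Cho et al. (2026). It requires constant effects, successive experiments, continuous observation and a fixed number of decisions. The constants in our estimators are also large, and we have not studied their numerical performance. Finding the leading constants in Theorem 3 remains open.

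# Appendix

## Related Work

**Null proportions and agent evaluation.** Cho et al. (2026) extend null proportion estimation (Storey, 2002) to adaptively generated decisions. We take from them the target, the notions of validity, and the idea of adding a martingale before guarding against the worst case. Their sharpness theorem concerns the identified set under $e$-value constraints. Lee and Valiant (2021) study a related counting problem in which the evaluator controls sampling.

**Empirical Bayes.** Polynomial approximation and moment matching are standard tools for fixed-duration Gaussian experiments (Cai and Low, 2011; Wu and Yang, 2020). Brennan et al. (2020) and Ignatiadis and Wager (2022) give confidence bounds for functionals of the effect distribution. Deng et al. (2016) and Adusumilli et al. (2026) allow stopping driven by past observations. Chen (2022) allows the prior to depend on the standard error, with the estimate Gaussian given both the parameter and the standard error. That covers an informed duration chosen in advance, but not one that also reacts to the noise.

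**Informative dropout.** Dropout that depends on a subject's latent slope goes back to Wu and Carroll (1988), who model the dropout process. See also Little (1995), and Diggle et al. (2007) for an approach through martingale increments. Theorem 2 shows that, with continuous observation and martingale noise, the slope distribution is identified without a dropout model.

**Stochastic analysis.** The principle that a small semimartingale must have a small diffusion coefficient, with a loss of exponent at each iteration, is familiar from Norris (1986). Our moment inequality (6) is a converse estimate for a controlled process. Privately informed stopping that steers an observer's posterior appears in Daley and Green (2012).

## Proofs of Main Results

**Conventions.** We extend each noise process as a constant after $T$. The routine is then defined on the unstopped path for all time. The letter $C$ denotes constants that do not depend on $M$ and may change between occurrences.

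We begin with two lemmas about the estimator.

**Lemma 1 (Clearing a Monomial).** *Start the routine at a deterministic time. Under Assumption 1:*

*(a) $Y_t(\mu)-m(\mu)$ is a continuous martingale with quadratic variation rate at most $r_1^2$.*

*(b) $|Y_t(\mu)-y_0(t)|\le k$, and this difference is zero once the routine finishes.*

*(c) The routine finishes within time $h$ with probability at least $1-h^2$.*

*Proof.* A pause at level $j$ requires a coordinate of $X$ to move by $1/r_j$. Each call of $\mathsf{Clear}(j)$ spends at most $1/r_j$ time at level $j$. Since the path is uniformly continuous, each call makes finitely many subcalls, and the routine terminates.

While level $j$ is active,

$$dY_t(\mu)=s\,r_j\,m_{j-1}(\mu)\,dW^{(q_j)}_t,$$

which proves (a). By construction, $|y_j|\le1$ for all $j\ge1$, and $\mathsf{Clear}(j)$ returns with $y_1=\dots=y_j=0$. This proves (b).

For (c), let $n_j$ be the total number of calls at level $j$, let $F_j$ be the number of pauses there, and let $a_j$ be the time spent there. Then

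$$n_{k'}=1,\qquad a_j\le n_j/r_j,\qquad n_{j-1}\le n_j+F_j.$$

Fix $j\ge2$. Every uninterrupted stretch at level $j$ starts with $y_{j-1}=0$, and it ends with $y_{j-1}^2=1$ if it ends in a pause. During such a stretch, Itô's formula gives $y_{j-1}^2$ a drift of at most $2r_j+r_j^2\le3r_j^2$. Summing over stretches,

$$F_j\le3r_j^2a_j+H_j,$$

where $H_j$ is the final value of a continuous martingale with $\langle H_j\rangle\le4r_j^2a_j$.

Apply Ville's inequality to $\exp(H_j/2-\langle H_j\rangle/8)$. Outside an event of probability $e^{-r_k}$, we have $H_j\le r_j^2a_j+2r_k$, and hence $F_j\le4r_jn_j+2r_k$.

Suppose this holds at all levels. We claim that $n_j\le r_j/r_k$ for every $j\le k'$. This is true at $j=k'$, and the induction step is

$$n_{j-1}\le\frac{r_j}{r_k}+\frac{4r_j^2}{r_k}+2r_k\le\frac{7r_j^2}{r_k}=\frac{r_{j-1}}{r_k}.$$

Therefore $\sum_ja_j\le k/r_k=h$. The exceptional probability is at most $ke^{-k/h}\le h^2$, using $e^{-x}\le x^{-2}$. ∎

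Let $\Delta_i^{\rm last}$ be the increment $\Delta_l$ for the last window of experiment $i$, taken to be zero if $\tau_i=0$.

**Lemma 2 (Error Decomposition).** *We can write*

$$\psi_i^U-c_i\theta_i=N_i^++e_i^+,\qquad c_i\theta_i-\psi_i^L=N_i^-+e_i^-,$$

*where $e_i^\pm\ge0$, and each $N_i^\pm$ is the final value of a continuous $(\mathcal G_{i,t})_t$-martingale that starts at zero and has quadratic variation at most $V$. Moreover,*

$$\begin{aligned}E|\hat\theta^U-\theta_*|+E|\hat\theta^L-\theta_*|\le{}&2\sqrt{V/M}+\frac1M\sum_iE\big[(p^+-p^-)(\mu_i)\big]\\&+\frac1M\sum_iE\big[4k\kappa(Th+|\Delta_i^{\rm last}|)+2|c_i-\bar w_i|\big].\end{aligned}\tag{1}$$

*Proof.* Drop $i$. Let $N(p)$ be the sum over $l$ and $m$ of the martingales in Lemma 1(a), each stopped at $\tau\wedge(l+1)h$ and multiplied by $\Delta_lp_m$. In window $l$, its quadratic variation rate is at most $(|\Delta_l|\,\|p\|\,r_1)^2$. Lemma 1(b) gives

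$$S(p)=\bar w\,p(\mu)+N(p)+\rho(p),\qquad|\rho(p)|\le R(p).\tag{2}$$

At most $T/h$ windows precede the last one, and each is observed in full. Since $|\Delta_l|\le1$, Lemma 1(c) gives

$$ER(p)\le k\|p\|\,\big(Th+E|\Delta^{\rm last}|\big).\tag{3}$$

Set $N^+=N(p^+)$. Then

$$e^+=\bar w\,(p^+-f)(\mu)+\big[R(p^+)+\rho(p^+)\big]+\big[(c-\bar w)_+-(c-\bar w)f(\mu)\big].$$

The three terms are nonnegative. They are bounded by $(p^+-f)(\mu)$, $2R(p^+)$ and $|c-\bar w|$, respectively. The same argument applies to $e^-$ with $N^-=-N(p^-)$.

Across experiments, the $N_i^\pm$ are martingale differences, so $E|M^{-1}\sum_iN_i^\pm|\le\sqrt{V/M}$. Combining these bounds proves (1). ∎

### Proof of Theorem 1

In Lemma 2, the variables $N_i^\pm$ have mean zero, and the $e_i^\pm$ are nonnegative and bounded. Take expectations and average over $i$. ∎

### Proof of Theorem 2

Let $F:[0,T]\times C([0,T],\mathbb R^d)\to[0,1]$ be continuous, and use $w_t=F(t,X(\cdot\wedge t))$. Fix a polynomial $p$ and let $h\to0$.

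Pathwise, $\Delta^{\rm last}\to0$ and $\bar w\to F(O)\mathbf 1\{\tau>0\}$. By (2), (3) and bounded convergence,

$$E\big[p(\mu)F(O)\mathbf 1\{\tau>0\}\big]=\lim_{h\to0}ES(p).$$

The right side depends only on the law of $O$. Polynomials are dense in the continuous functions on $[-1,1]^d$, so these expectations determine the joint law on $\{\tau>0\}$. ∎

### A Mimicking Agent

All our lower bounds use the following construction. Fix $t_0\in[0,T)$ and let

$$\sigma=T\wedge\inf\{t\ge t_0:\|X_t\|_\infty\ge b\}.$$

We consider agents with i.i.d. experiments and standard Brownian noise. They stop at $\sigma$ unless they abandon the experiment earlier, at a hazard rate in $[0,2\lambda]$ during $(t_0,\sigma)$. For $t<T$, Doob's inequality gives

$$P(\tau\le t)\le2\lambda t+\frac{d\cdot t}{(b-T)^2}=\Lambda t,$$

so these agents belong to $\mathcal Q_\Lambda$. Let $Q_G$ denote the one with effect law $G$ and constant hazard $\lambda$. For $t_0=0$ it is the reference agent.

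Let $P_0$ be the corresponding law for effect zero, and put $L_t(u)=\exp(u\cdot X_t-|u|^2t/2)$. On $\{\sigma>t_0\}$, we have $B^{-1}\le L_t(u)\le B$ for $t\in[t_0,\sigma]$, where $B=e^{d(b+T/2)}$. Set

$$\epsilon_0=\frac{\min(\lambda,1/T)}{2B},\qquad\operatorname{sat}(x)=\max(-1,\min(x,1)).$$

The construction has three inputs.

- A probability measure $G'$ on $\mathcal U$, with $G'=G$ if $t_0>0$, and a measure $\omega\le G'$.
- Finitely many bounded functions $\phi_\ell$ and $\phi_\ell^*$, indexed by $\ell\ge1$, with $\int\phi_\ell^*\,d\omega=0$ and $\int\phi_{\ell'}\phi_\ell^*\,d\omega=\mathbf 1\{\ell=\ell'\}$.
- Real set points $s_\ell$ and a tolerance $\delta\in(0,1]$.

Put $\eta=\epsilon_0/\sum_\ell\|\phi_\ell^*\|_\infty$. For $t\in[t_0,\sigma]$ and bounded $\phi$, define

$$D_t(\phi)=\int\phi L_t\,d(G'-G)-\int_{t_0}^t\!\int\phi\,\frac{L_t}{L_s}\,v_s\,d\omega\,ds,\tag{4}$$

$$z_\ell(t)=\frac{D_t(\phi_\ell)}\eta-s_\ell,\qquad v_t=\eta\sum_\ell\operatorname{sat}\big(z_\ell(t)/\delta\big)\,\phi_\ell^*.\tag{5}$$

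On each path, this is a finite system of Volterra equations for the $z_\ell$, with bounded continuous kernels and a Lipschitz nonlinearity. Picard iteration gives a unique continuous adapted solution. It satisfies $|v_t|\le\epsilon_0$ and $\int v_t\,d\omega=0$. Also, $|D_t(\phi)|\le C\|\phi\|_\infty$ with $C$ depending only on $d$, $T$ and $\Lambda$.

**Lemma 3 (Mimicry).** *There is an agent $Q'$ of the above form, with effect law $G'$, for which the following hold.*

*(a) The $\chi^2$ divergence of one record under $Q'$ from one record under $Q_G$ is at most $B\,E_0D_\sigma(1)^2$. Here $D_t(1)=\int_{t_0}^tD_s(u)\cdot dX_s$.*

*(b) $E_{Q'}[\tau f(\mu)]-E_{Q_G}[\tau f(\mu)]=E_0\int_{t_0}^\tau D_t(f)\,dt$.*

*(c) Let $\beta_\ell=D(u\phi_\ell)/\eta\in\mathbb R^d$. For every $p\ge2$ and every stopping time $\varsigma\in[t_0,\sigma]$,*

$$\frac{2E_0|z_\ell(\varsigma)|^{p+1}}{p+1}+E_0\!\int_{t_0}^\varsigma\!|z_\ell|^p\,dt\le|z_\ell(t_0)|^{p+1}+2T\delta^2+p^pE_0\!\int_{t_0}^\varsigma\!|\beta_\ell|^{2p}\,dt.\tag{6}$$

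*Proof.* Let $\varrho=d\omega/dG'\in[0,1]$, and define

$$\Gamma_t(u)=1-\varrho(u)\int_{t_0}^t\frac{v_s(u)}{L_s(u)}\,ds\in\big[\tfrac12,\tfrac32\big].$$

The agent draws $\mu\sim G'$ and abandons at hazard rate

$$\lambda+\frac{\varrho(\mu)v_t(\mu)}{L_t(\mu)\Gamma_t(\mu)}\in[0,2\lambda].$$

Given the effect and the path, its survival probability is $e^{-\lambda(t-t_0)}\Gamma_t(\mu)$. Write $\gamma_t=\Gamma_tG'$ and $Z'_t=\int L_t\,d\gamma_t$. Then (4) says that $D_t(\phi)=\int\phi L_t\,d(\gamma_t-G)$.

Relative to Wiener measure times $dt$, abandonment at $t<\sigma$ has density

$$e^{-\lambda(t-t_0)}\Big(\lambda Z'_t+\int v_t\,d\omega\Big)=\lambda e^{-\lambda(t-t_0)}Z'_t.$$

Survival until $\sigma$ has density $e^{-\lambda(\sigma-t_0)}Z'_\sigma$ relative to Wiener measure. Hence the record has density $Z'_\tau$ relative to $P_0$. Under $Q_G$, it has density $Z_\tau=\int L_\tau\,dG$.

Since $dL_t=L_t\,u\cdot dX_t$, the product rule and the stochastic Fubini theorem give

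$$dD_t(\phi)=D_t(u\phi)\cdot dX_t-\Big(\int\phi v_t\,d\omega\Big)dt.\tag{7}$$

In particular, $D(1)=Z'-Z$ is a bounded $P_0$-martingale starting at zero. It vanishes on $\{\sigma=t_0\}$, and elsewhere $Z_\tau\ge1/B$. Thus

$$\chi^2=E_0\frac{D_\tau(1)^2}{Z_\tau}\le B\,E_0D_\sigma(1)^2,$$

which proves (a).

The two values of $E[f(\mu)\mathbf 1\{\tau>t\}]$ agree for $t<t_0$. For $t\ge t_0$, they differ by $E_0[D_t(f)\mathbf 1\{\tau>t\}]$. Integrating in $t$ proves (b).

For (c), equation (7) gives $dz_\ell=\beta_\ell\cdot dX-\operatorname{sat}(z_\ell/\delta)\,dt$. Drop the subscript. The drift of $|z|^{p+1}/(p+1)$ is

$$-|z|^p\min(1,|z|/\delta)+\tfrac p2|z|^{p-1}|\beta|^2.$$

The first term is at most $-|z|^p+\delta^2$. The second is at most $\frac12|z|^p+\frac12p^p|\beta|^{2p}$, as one sees by comparing $|z|$ with $p|\beta|^2$. All integrands are bounded, so taking expectations proves (6). ∎

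**Lemma 4 (Two Agents).** *Under each of $Q$ and $Q'$, let $\theta_*$ be an average of $M$ i.i.d. variables in $[0,1]$, with means $\vartheta$ and $\vartheta'$, respectively. Suppose the laws of all $M$ records are within total variation distance $\varepsilon$.*

*(a) Every estimator has mean absolute error at least $\frac12(1-\varepsilon)|\vartheta-\vartheta'|-M^{-1/2}$ under one of the two agents.*

*(b) For any $x>0$, an interval with coverage $1-\alpha$ under $Q'$ meets $[\vartheta'-x,\vartheta'+x]$ with $Q$-probability at least $1-\alpha-\varepsilon-1/(Mx^2)$.*

*Proof.* For (a), integrate $|\hat\theta-\vartheta|+|\hat\theta-\vartheta'|\ge|\vartheta-\vartheta'|$ against the minimum of the two laws, and use $\operatorname{Var}\theta_*\le1/M$. For (b), combine coverage with Chebyshev's inequality under $Q'$, then change to $Q$. ∎

If one record has divergence $\chi^2$, we may take $\varepsilon=\big((1+\chi^2)^M-1\big)^{1/2}$.

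### Proof of Theorem 3

**Step 1: Upper bounds.** Take $p^+=p^-$ to be a polynomial of degree $k$ that equals $f$ on $\mathcal U$.

For (a), use $w_t=1$ and $\Sigma=1$. Under Assumption 2, $\bar w_i=1$ almost surely and $E|\Delta_i^{\rm last}|\le\Lambda h$. The right side of (1) is at most

$$C\Big(h+\sqrt{h^{1-2^k}/M}\Big).$$

Choose $h=M^{-1/(2^k+1)}$.

For (b), use $w_t=t/T$ and $\Sigma=h/T$. Both $|\Delta_i^{\rm last}|$ and $|c_i-\bar w_i|$ are at most $h/T$. The right side of (1) is at most

$$C\Big(h+\sqrt{h^{2-2^k}/M}\Big).$$

Choose $h=M^{-1/2^k}$.

**Step 2: Reduction to finitely many effects.** For the lower bounds, we assume only that the degree of $f$ is at least $k$. Part (c) then follows by taking $k$ arbitrarily large.

The restrictions to $\mathcal U$ of polynomials of degree less than $k$ form a finite-dimensional space, so they are determined by their values on some finite set. After adding at most one point, we obtain a finite set on which none of them equals $f$. Let $\mathcal U_0$ be a minimal set with this property. Let $\mathcal P_j$ be the space of functions on $\mathcal U_0$ given by polynomials of degree at most $j$.

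We claim that $\mathcal P_{k-1}$ and $f$ span all functions on $\mathcal U_0$. There is a signed measure $\nu_1$ that annihilates $\mathcal P_{k-1}$ but not $f$. If a nonzero signed measure $\nu_2$ annihilated both, a suitable combination $\nu_1-x\nu_2$ would vanish at some point of $\mathcal U_0$. This would contradict minimality.

Choose a basis $\phi_0=1,\phi_1,\dots,\phi_J=f$. Assign level $k$ to $f$, and choose the other elements and their levels so that those of level at most $j$ span $\mathcal P_j$ for each $j<k$. Multiplying an element of level $j$ by a coordinate of $u$ gives a combination of elements of level at most $j+1$.

Let $G$ be uniform on $\mathcal U_0$, let $\omega=G/2$, and let $(\phi_\ell^*)$ be the dual basis in $L^2(\omega)$. For small $a>0$, apply Lemma 3 to $\phi_1,\dots,\phi_J$ with $\delta^2=a^{2^k+1}$ and the following choices.

- For (a), take $t_0=0$, $G'=G+a\eta\phi_J^*\omega$, and all set points zero. Put $\mathcal E=a^{2^k+1}$.
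- For (b), take the given $t_0$, $G'=G$, $s_J=a$, and the other set points zero. Put $\mathcal E=a^{2^k}$.

In both cases, $G'$ is a probability measure with $G'\ge\omega$. Also define $z_0=D(1)/\eta$. Then $|z_J(t_0)|=a$, and all other $z_\ell$ start at zero.

**Step 3: The records are close.** Fix $\rho\in(0,1)$, to be chosen below, and assume $a<\rho$. Let $\varsigma$ be the first time after $t_0$ at which $\max_\ell|z_\ell|\ge\rho$, capped at $\sigma$. Define

$$I_0=E_0\!\int_{t_0}^\varsigma z_0^2\,dt,\qquad I_j=\sum_{\ell\text{ of level }j}E_0\!\int_{t_0}^\varsigma|z_\ell|^{2^j}dt\quad(1\le j\le k).$$

Set $I_{k+1}=0$ and $I=\sum_jI_j$.

If $\ell$ has level $j\ge1$, then $\beta_\ell$ is linear in the $z_{\ell'}$ of level at most $j+1$. In case (b), there is also a term of order $a$, present only when $j\ge k-1$. Its contribution to $|\beta_\ell|^{2^{j+1}}$ is $O(\mathcal E)$.

Before $\varsigma$, a coordinate of level $i\le j$ satisfies

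$$|z_{\ell'}|^{2^{j+1}}\le\rho^2|z_{\ell'}|^{\max(2,2^i)}.$$

Thus (6) with $p=2^j$ gives

$$I_j+\sum_{\ell\text{ of level }j}E_0|z_\ell(\varsigma)|^{2^j+1}\le C\big(\mathcal E+I_{j+1}+\rho^2I\big),\tag{8}$$

with $C$ independent of $a$ and $\rho$.

The integrand of the martingale $z_0$ is linear in the coordinates of levels zero and one. It has no constant term, because $k\ge2$ in case (b). The Itô isometry and Gronwall's inequality give

$$I_0+E_0z_0(\varsigma)^2\le CI_1.\tag{9}$$

Apply (8) for $j=k,k-1,\dots,1$, and then (9). This yields $I\le C(\mathcal E+\rho^2I)$. Fix $\rho$ small enough to absorb the last term, so that $I\le C\mathcal E$.

The terminal moments in (8) and (9) are then also $O(\mathcal E)$. On $\{\varsigma<\sigma\}$, some coordinate has modulus $\rho$ at time $\varsigma$. Markov's inequality therefore gives $P_0(\varsigma<\sigma)\le C\mathcal E$.

Since all coordinates are bounded, our estimates extend from $\varsigma$ to $\sigma$. For $\ell$ of level $j$,

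$$E_0z_0(\sigma)^2\le C\mathcal E,\qquad E_0\!\int_{t_0}^\sigma|z_\ell|^{\max(2,2^j)}dt\le C\mathcal E.\tag{10}$$

By Lemma 3(a), one record has $\chi^2\le C\mathcal E$.

**Step 4: The targets are separated.** In case (a), the expected qualities differ by $\int f\,d(G'-G)=\eta a$.

In case (b), equation (10) implies $E_0\int_{t_0}^\sigma z_\ell^4\,dt\le Ca^4$ for every $\ell$. For levels zero and one, this uses boundedness and $k\ge2$. For higher levels, it uses Hölder's inequality.

It follows that $E_0\int_{t_0}^\sigma|\beta_J|^4dt\le Ca^4$. Applying (6) with $p=2$ gives $E_0\int_{t_0}^\sigma z_J^2\,dt\le Ca^3$. Since $D(f)=\eta(a+z_J)$, Lemma 3(b) shows that the expected qualities differ by

$$\frac{\eta a}T\,E_0(\tau-t_0)+O(a^{3/2}),$$

and $E_0(\tau-t_0)>0$.

In either case, choose $a$ so that $M\mathcal E$ is a small fixed constant. The total variation distance is then as small as we wish. The targets differ by order $M^{-1/(2^k+1)}$ in (a) and $M^{-1/2^k}$ in (b). Both dominate $M^{-1/2}$, so Lemma 4(a) completes the proof. ∎

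### Proof of Theorem 4

By Lemma 2, $E[e^{sN_i^\pm}\mid\mathcal G_{i,0}]\le e^{s^2V/2}$ for all real $s$. Hence each of the two events $\{M^{-1}\sum_iN_i^\pm<-z_\alpha\}$ has probability at most $\alpha/2$. Outside them, $e_i^\pm\ge0$ implies $\theta_*\in\mathcal C_\alpha$.

The expected length is at most $2z_\alpha$ plus the right side of (1). The choices in Step 1 above give the stated orders.

For the lower bound, use the two agents from Step 4, with total variation distance at most $(1-2\alpha)/2$. Apply Lemma 4(b) to $Q'$ and to $Q_G$ itself, with $x=|\vartheta-\vartheta'|/4$. Under $Q_G$, a valid interval meets both neighborhoods with probability at least $(1-2\alpha)/2-o(1)$. Its length is then at least $|\vartheta-\vartheta'|/2$. ∎

### Proof of Theorem 5

We use three classical facts. For odd $\nu$, let $\xi_j=\sin(\pi j/\nu)$, $|j|\le(\nu-1)/2$, be the Chebyshev nodes.

- **Bernstein's bound.** A polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ has all coefficients bounded by $3^n$.
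- **Gauss–Chebyshev quadrature.** If $\deg p\le2\nu-1$, then $\int_{-1}^1p(u)(1-u^2)^{-1/2}du=\frac\pi\nu\sum_jp(\xi_j)$.
- **Markov–Stieltjes majorant** (Szegő, 1975, Section 3.411). Let $p^+$ be the polynomial of degree at most $2\nu-2$ with $p^+(\xi_j)=\mathbf 1\{j\ge0\}$ for all $j$ and zero derivative at each nonzero node. Then $p^+(u)\ge\mathbf 1\{u\ge0\}$ for all real $u$.

**Step 1: Upper bound.** Let $k$ be the largest multiple of four with $k^32^k\le\log M$, so that $k\sim\log_2\log M$. Take $\nu=k/2+1$, the majorant $p^+$, and $p^-(u)=1-p^+(-u)$. Then $p^-\le f\le p^+$.

The difference $p^+-p^-$ equals one at zero and has a double root at every other node. Therefore

$$(p^+-p^-)(u)=\Big(\frac{\sin(\nu\arcsin u)}{\nu u}\Big)^2\le\min\{1,(\nu u)^{-2}\}\quad\text{on }[-1,1].$$

Substituting $u=\sin x$ and using Fejér's integral shows that its integral over $[-1,1]$ is at most $\pi/\nu$. By continuity of $g$ at zero,

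$$E(p^+-p^-)(\mu_i)\le\frac{\pi g(0)+o(1)}\nu=(1+o(1))\ell_M.$$

Also, $|p^\pm|\le2$ on $[-1,1]$, so $\kappa\le2k3^k$.

Take $w_t=1$, $\Sigma=1$ and $h=e^{-k^2}$. Then $k\kappa h=o(1/k)$, and $\log V=O(k^22^k)=o(\log M)$. All remaining terms in (1), and $z_\alpha$, are therefore $o(1/k)$. This proves (a).

**Step 2: A matching prior with an atom at zero.** For (b), fix $\epsilon\in(0,1)$. Now put $k=\lceil\log_2\log M\rceil$ and $n=\lceil(1+\epsilon)k\rceil$.

Since $g$ is continuous and positive, there are a fixed integer $q\ge1$ and a constant $c_0>0$ such that $A(u)=(1-\epsilon)g(0)(1-u^2)^q$ satisfies

$$g(u)-A(u)(1-u^2)^{-1/2}\ge c_0\quad\text{on }(-1,1).$$

Let $\nu$ be the least odd integer with $2\nu-1\ge n+2q$, and define

$$G'(du)=\Big(g(u)-\frac{A(u)}{\sqrt{1-u^2}}\Big)du+\frac\pi\nu\sum_jA(\xi_j)\,\delta_{\xi_j}(du).$$

By the quadrature formula, $G'$ is a probability measure whose first $n$ moments agree with those of $G$. Its atom at zero has mass

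$$\frac{\pi(1-\epsilon)g(0)}\nu=\Big(\frac{1-\epsilon}{1+\epsilon}+o(1)\Big)\ell_M.\tag{11}$$

**Step 3: Controlling the first $k$ moments.** Let $\omega=c_0\,du$ on $[-1,1]$ and $\phi_j=u^j$ for $1\le j\le k$. Let $\mathsf P_0,\dots,\mathsf P_n$ be the orthonormal Legendre polynomials, and let $a_{ij}$ be the coefficient of $u^j$ in $\mathsf P_i$. Set

$$\phi_j^*=c_0^{-1}\sum_{i=0}^na_{ij}\mathsf P_i.$$

Then $\int u^l\phi_j^*\,d\omega=\mathbf 1\{l=j\}$ for all $0\le l\le n$. Since $\|\mathsf P_i\|_\infty\le\sqrt{n+1}$, Bernstein's bound gives

$$1\le\|\phi_j^*\|_\infty\le c_0^{-1}(n+1)^23^n.$$

Hence $C^{-k}\le\eta\le\epsilon_0$.

Apply Lemma 3 with $t_0=0$ and all set points zero. Every $z_j$ starts at zero. We have $\beta_j=z_{j+1}$ for $j<k$, and $\beta_k=D(u^{k+1})/\eta$.

We bound $\beta_k$ pathwise. Fix $R\ge2$. For $0\le s\le t\le\sigma$, the entire function $u\mapsto L_t(u)/L_s(u)$ is bounded on $|u|\le R$ by $C_R=e^{2bR+TR^2/2}$. Its Taylor polynomial of degree $n-k-1$ therefore has error at most $2C_RR^{-(n-k)}$ on $[-1,1]$.

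Both $G'-G$ and $v_s\omega$ annihilate $u^{k+1},\dots,u^n$. Their total variation norms are at most $2$ and $\epsilon_0$, respectively. Subtracting the Taylor polynomials in (4), and using $T\epsilon_0\le1/2$, gives

$$|\beta_k|\le5C_R\,C^kR^{-\epsilon k}.$$

For a sufficiently large fixed $R$, this is at most $2^{-k}/e$ for all large $k$.

Apply (6) to $z_j$ with $p=2^j$ and $\varsigma=\sigma$, successively for $j=1,\dots,k$. Since $\prod_{j\le k}2^{j2^j}\le2^{k2^{k+1}}$, we obtain

$$E_0\!\int_0^\sigma z_1^2\,dt\le2^{k2^{k+1}}\Big(2kT\delta^2+T\big(2^{-k}/e\big)^{2^{k+1}}\Big).$$

Choose $\delta$ small enough that the right side is at most $2Te^{-2^{k+1}}\le2TM^{-2}$.

Because $dD(1)=\eta z_1\,dX$, Lemma 3(a) gives $\chi^2=O(M^{-2})$ for one record. The total variation distance between all $M$ records under $Q'$ and under $Q_G$ therefore tends to zero.

**Step 4: Moving the atom.** The measure $\omega$ has no atom at zero, so $Q'$ abandons zero effects at the constant rate $\lambda$. Define $Q''$ by replacing each zero effect with $M^{-2}$, keeping its hazard $\lambda$ and leaving everything else unchanged.

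This changes the law of one record by $O(M^{-2})$ in total variation. Hence the $M$ records under $Q''$ are also within $o(1)$ of those under $Q_G$. Both $Q'$ and $Q''$ belong to $\mathcal Q_\Lambda$, and their expected qualities differ by the mass in (11).

Apply Lemma 4(b) to each of them with $x=M^{-1/4}$. Under $Q_G$, with probability at least $1-2\alpha-o(1)$, a uniformly valid interval meets both neighborhoods. Its length is then at least

$$\Big(\frac{1-\epsilon}{1+\epsilon}+o(1)\Big)\ell_M-2M^{-1/4}.$$

Since $\epsilon$ was arbitrary, this proves (b). ∎
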